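# The Price of an Unknown Location in Complex Elliptical Shape Estimation: A Sharp Second-Order Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** To first order, joint $M$-estimators recover the scatter matrix of complex elliptical data as well as if the location were known. We determine how far this property extends. Let the dimension be $m\ge2$, and let the density generator be positive and continuously differentiable, with finite Fisher information. Then translation-invariant statistics asymptotically lose at least $2m/(2m+1)$ of the shape information in one Gaussian sample. The constant is sharp, and it is attained by the generalized Gaussian law with exponent $m/(2m+1)$. We also give an explicit bound for each sample size. For smooth generators, we compute the limiting loss and show that it determines the exact second-order excess of the best prior-averaged quadratic risk. In smooth compound-Gaussian models, an unknown location always costs more than $2m/(2m+1)$ of a sample, and no larger constant is valid.

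## I. Introduction

Adaptive processing of non-centered data requires the location and the scatter matrix to be estimated together [2]. Often only the shape, that is, the scatter matrix up to scale, matters. For Complex Elliptically Symmetric (CES) data, Mériaux, Ren, El Korso, Breloy and Forster [1] derived the limit law of the complex version of Maronna's joint $M$-estimators [3]. The two estimators are asymptotically independent, and the scatter estimator has the same limit law as with a known mean [4], [5]. The usual Cramér–Rao bound [6] and its semiparametric versions [7]–[9] likewise assign no cost to the location. The extremal values of the first-order information over density generators are discussed in [10].

These results leave open whether good weights, or some other estimator, could make the location free at the next order too. For Gaussian data it costs exactly one sample. Measuring such costs in samples goes back to Hodges and Lehmann [11]. For regular parametric models, higher-order asymptotics describes the effect of an orthogonal nuisance parameter [12], which Amari [13, Ch. 8] expresses through two curvatures. The two-term form of the variance in Section IV-B is an instance of that theory. To our knowledge, its minimum over elliptical laws has not been determined.

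In this letter, we show that this minimum is $2m/(2m+1)$, in units of the information in one Gaussian sample. The minimizer is neither the Gaussian law nor a limit of increasingly heavy-tailed laws. The lower bound comes from a finite-sample inequality that needs only one derivative of the generator. For smooth generators, we also prove that the loss appears in the best attainable risk. The agreement with the known-mean case found in [1] therefore cannot be extended to the $N^{-2}$ term of that risk by any estimator.

In the following, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the Frobenius norm of a complex matrix. For random quantities, $X_N=O(a_N)$ means that $X_N/a_N$ is eventually bounded in $L^j$ for every finite $j$, and $X_N=o(1)$ means that $X_N\to0$ in $L^2$. An $O(1)$ sequence that tends to zero in probability is $o(1)$.

## II. Problem setup

Let $z_1,\dots,z_N\in\mathbb C^m$, with $m,N\ge2$, be i.i.d. with density
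$$p(z;t,\Lambda)=\det(\Lambda)^{-1}g\big((z-t)^H\Lambda^{-1}(z-t)\big).$$
The generator $g$ is known, positive and $C^1$ on $(0,\infty)$. Set $u=-g'/g$ and $\psi(s)=su(s)$. The weights $u_1(s)=u(s^2)$ and $u_2=u$ give the maximum likelihood member of the class studied in [1].

By affine equivariance, we work at $(t,\Lambda)=(0,I)$ unless stated otherwise. With $Q=|z_1|^2$, we assume throughout that the Fisher information is finite:
$$A=\mathbb E[Qu^2(Q)]<\infty,\qquad \mathcal I=\frac{\mathbb E[\psi^2(Q)]}{m(m+1)}<\infty .$$
For the maximum likelihood weights, the coefficient $\sigma_1$ of [1] is $1/\mathcal I$. Gaussian data have $\mathcal I=1$.

Let $W$ be Hermitian, with $\operatorname{tr}W=0$ and $\|W\|=1$. The score of the shape perturbation $\Lambda=e^{\varepsilon W}$ is
$$S=\sum_{n=1}^N\chi(z_n),\qquad \chi(z)=u(|z|^2)\,z^HWz ,$$
and $\mathbb E S^2=N\mathcal I$.

A translation-invariant statistic, such as the scatter part of a joint $M$-estimator, is measurable with respect to $\mathcal Y=\sigma(z_2-z_1,\dots,z_N-z_1)$. The model is differentiable in quadratic mean [14, Lemma 7.6], so the score of the differences is $\mathbb E[S|\mathcal Y]$ (see [15]). Their Fisher information is thus $N\mathcal I-L_N$, where
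$$L_N=\mathbb E\big[(S-\mathbb E[S|\mathcal Y])^2\big]$$
is the *information loss*. It does not depend on $W$, because unitary conjugation acts irreducibly on traceless Hermitian matrices.

In the proofs, we identify $z\in\mathbb C^m$ with $x\in\mathbb R^{2m}$, and $W$ with a real symmetric matrix satisfying $\operatorname{tr}W=0$ and $\operatorname{tr}W^2=2$. Write $r=|x|$, $e=x/r$ and $q=e^TWe$, so that $\chi=\psi(Q)q$. The direction $e$ is uniform and independent of $r$, and
$$\mathbb E|We|^2=\frac1m,\qquad \mathbb Eq^2=\frac1{m(m+1)},\qquad \mathbb E[q\,ee^T]=\frac{W}{2m(m+1)}.\tag{1}$$
The location score is $\xi(x)=2u(|x|^2)x$. It satisfies $\mathbb E[\xi\xi^T]=JI$ with $J=2A/m$.

## III. A finite-sample lower bound

**Theorem III.1.** *Let*
$$K_N=\mathbb E\left[\frac{\psi^2(Q)}{2m^2+(N-1)AQ}\right].$$
*For every $N\ge2$,*
$$L_N\ \ge\ \frac{2mNK_N}{m+1+m(N-1)K_N}.\tag{2}$$
*Consequently, $\liminf_{N\to\infty}L_N\ge 2m/(2m+1)$.*

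*Proof.* Let $k$ be an odd $C^1$ vector field with compact support in $\mathbb R^{2m}\setminus\{0\}$, and put $\delta k=k^T\xi-\operatorname{div}k$. Define
$$G=\sum_n\delta k(x_n)+\sum_{n\ne n'}k(x_n)^T\xi(x_{n'}).$$
Let $h=\sum_nk(x_n)$, and let $P$ be the joint density. Then $GP=-\operatorname{div}_c(hP)$, where $c$ is a common translation of all the samples.

For almost every value of the differences, $hP$ is a $C^1$ function of $c$ outside $N$ points, and it is integrable together with its gradient. Integrating along coordinate lines, almost all of which miss these points, gives $\mathbb E[G|\mathcal Y]=0$. Hence $(\mathbb E[SG])^2\le L_N\,\mathbb EG^2$.

Since $k$ and $\xi$ are odd, the double sum in $G$ is orthogonal to every function of a single sample. Also $\mathbb E[\delta k]=0$. Computing the two moments yields
$$L_N\ge\frac{N\,(\mathbb E[\chi\,\delta k])^2}{\mathbb E(\delta k)^2+(N-1)\big\{J\,\mathbb E|k|^2+\operatorname{tr}\big(\mathbb E[k\xi^T]^2\big)\big\}}.\tag{3}$$

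We choose a field tangent to the spheres, $k=\omega(r)(We-qe)$. Then $k^T\xi=0$ and $\delta k=2m\,\omega q/r$. With $K=\mathbb E[ru(Q)\omega(r)]$, (1) gives
$$\mathbb E[\chi\,\delta k]=\frac{2K}{m+1},\quad \mathbb E(\delta k)^2=\frac{4m\,\mathbb E[\omega^2/Q]}{m+1},\quad \mathbb E|k|^2=\frac{\mathbb E\omega^2}{m+1},\quad \mathbb E[k\xi^T]=\frac{KW}{m+1}.$$
Substituting in (3),
$$L_N\ge\frac{2mNK^2}{(m+1)\,\mathbb E\big[\omega^2\{2m^2/Q+(N-1)A\}\big]+m(N-1)K^2}.$$
By density, this holds for every nonzero $\omega$ with $\mathbb E[\omega^2(1+1/Q)]<\infty$. For $\omega=ru/\{2m^2/Q+(N-1)A\}$, both $K$ and the expectation in the denominator equal $K_N$. This proves (2). Finally, $(N-1)K_N\to1$ by monotone convergence. ∎

This sharpens the usual Cramér–Rao bound for all equivariant joint $M$-estimators.

**Corollary III.1.** *Let $\widehat M$ be a positive definite, translation-invariant and affine equivariant scatter estimator. Suppose that $\widehat V=\widehat M/\det(\widehat M)^{1/m}$ has finite second moments, and write $\mathbb E\widehat V=cI$. Then*
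$$\mathbb E\|\widehat V/c-I\|^2\ge\frac{m^2-1}{N\mathcal I-L_N},$$
*where $L_N$ may be replaced by the right side of (2).*

*Proof.* By equivariance, under $\Lambda=e^{\varepsilon W}$ the statistic $\operatorname{tr}(W\widehat V)/c$ has locally bounded variance and mean $\operatorname{tr}(We^{\varepsilon W})$. This mean has derivative $1$ at $\varepsilon=0$. Apply the Cramér–Rao inequality in the model of the differences, and sum over an orthonormal basis of traceless Hermitian matrices. ∎

## IV. Exact cost of the unknown location

### A. Main theorems

We call $g$ *smooth* if it is positive and $C^4$ on $[0,\infty)$ and one of the following holds:

- (a) $u,u',u'',u'''$ grow at most polynomially, and $Q$ has moments of all orders.
- (b) $(1+s)^{j+1}u^{(j)}(s)$ is bounded for $0\le j\le3$, and $\mathbb EQ^\epsilon<\infty$ for some $\epsilon>0$.

Gaussian and Student generators are smooth. We also consider the generalized Gaussian generator
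$$g_*(s)\propto\exp\big(-s^{m/(2m+1)}\big),$$
which is not smooth at the origin.

For $g\in C^2(0,\infty)$ with $\mathbb E[Q^3u'(Q)^2]<\infty$, define
$$\mu_1=\frac{\mathbb E[Q^2u(Q)u'(Q)]}{A},\qquad \mu_2=\frac{\mathbb E[Q^3u'(Q)^2]}{A},$$
$$L(g)=\frac{2m}{2m+1}+(2m+1)\Big(\frac{\mu_1}{m+1}+\frac1{2m+1}\Big)^2+\frac{2(\mu_2-\mu_1^2)}{m+1}.\tag{4}$$

**Theorem IV.1.** *If $g$ is smooth or $g=g_*$, then $L_N\to L(g)$. Whenever it is defined, $L(g)\ge2m/(2m+1)$, with equality if and only if $g$ is a rescaling of $g_*$. In particular, the constant of Theorem III.1 is attained.*

We next turn to attainable risks. Let $\pi$ be a $C^1$ prior density on the Hermitian matrices, with compact support in the positive definite cone and $\int|\nabla\log\pi|^4\pi<\infty$. Let $\varphi$ be a real $C^3$ function on this cone, with $\varphi(c\Lambda)=\varphi(\Lambda)$ for all $c>0$. Assume that
$$V=\int\|\Lambda^{1/2}\nabla\varphi(\Lambda)\Lambda^{1/2}\|^2\,\pi(\Lambda)\,d\Lambda>0 .$$
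The best risks with unknown and known location are
$$R_N=\inf_T\sup_t\int\mathbb E_{t,\Lambda}(T-\varphi(\Lambda))^2\,\pi\,d\Lambda,\qquad R_N^0=\inf_T\int\mathbb E_{0,\Lambda}(T-\varphi(\Lambda))^2\,\pi\,d\Lambda .$$
Both infima are over all estimators.

**Theorem IV.2.** *If $g$ is smooth, then*
$$NR_N^0\to\frac V{\mathcal I},\qquad N^2(R_{N-1}^0-R_N^0)\to\frac V{\mathcal I},\qquad N^2(R_N-R_N^0)\to\frac{L(g)V}{\mathcal I^2}.$$
*Hence the cost of the location, measured in samples, is*
$$\mathcal D(g)=\lim_{N\to\infty}\frac{R_N-R_N^0}{R_{N-1}^0-R_N^0}=\frac{L(g)}{\mathcal I}.$$
*It depends neither on $\pi$ nor on $\varphi$.*

**Theorem IV.3.** *Every smooth compound-Gaussian generator satisfies $\mathcal D(g)>2m/(2m+1)$, and this constant is the infimum of $\mathcal D$ over that class. Over all smooth generators, the infimum of $\mathcal D$ is zero.*

### B. Proof of Theorem IV.1

#### 1) The extremal generator

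The Cauchy–Schwarz inequality gives $\mu_2\ge\mu_1^2$, with equality if and only if $su'(s)=\mu_1u(s)$. By (4), $L(g)\ge2m/(2m+1)$. Equality holds exactly when $u$ is proportional to $s^{-(m+1)/(2m+1)}$, that is, when $g$ is a rescaling of $g_*$.

#### 2) A limiting quadratic form

We have $\nabla\chi=2r(uWe+Qu'qe)$. Integration by parts and (1) give
$$\mathbb E|\nabla\chi|^2=2J\Big(1+\frac{2\mu_1+\mu_2}{m+1}\Big),\qquad B:=\mathbb E\nabla^2\chi=\mathbb E[\nabla\chi\,\xi^T]=J\Big(1+\frac{\mu_1}{m+1}\Big)W .$$
Define
$$U_N=-\frac1{\sqrt N}\sum_n\nabla\chi(x_n),\qquad \tau_N=\frac1{J\sqrt N}\sum_n\xi(x_n),\qquad \Gamma_N=U_N^T\tau_N+\tfrac12\tau_N^TB\tau_N .\tag{5}$$
The pair $(U_N,\tau_N)$ has a centered Gaussian limit $(U,\tau)$. Here $\tau$ has covariance $I/J$, and $U=-B\tau+U^\perp$ with $U^\perp$ independent of $\tau$.

Thus $\Gamma_N$ converges in law to $\Gamma=\tau^TU^\perp-\frac12\tau^TB\tau$. This variable is centered because $\operatorname{tr}B=0$. Since $\mathbb E|U^\perp|^2=\mathbb E|\nabla\chi|^2-\operatorname{tr}B^2/J$,
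$$\mathbb E\Gamma^2=\frac{\mathbb E|\nabla\chi|^2}{J}-\frac{\operatorname{tr}B^2}{2J^2}=2+\frac{4\mu_1+2\mu_2}{m+1}-\Big(1+\frac{\mu_1}{m+1}\Big)^2=L(g).\tag{6}$$

#### 3) Lower bound

In (3), integration by parts gives $\mathbb E[\chi\,\delta k]=\mathbb E[k^T\nabla\chi]$. Let $N\to\infty$, and then let $k$ tend in $L^2$ to $k_0=\nabla\chi-B\xi/(2J)$. By (6),
$$\mathbb E[k_0^T\nabla\chi]=JL(g),\qquad J\,\mathbb E|k_0|^2+\operatorname{tr}\big(\mathbb E[k_0\xi^T]^2\big)=J^2L(g).$$
Hence $\liminf L_N\ge L(g)$.

#### 4) Upper bound

**Lemma IV.1.** *Let $g$ be smooth or equal to $g_*$, and let $\mathcal K$ be a compact set of positive definite matrices. There are a translation-equivariant estimator $\tilde t$ and a translation-invariant estimator $\tilde\Lambda$ whose errors are $O(N^{-1/2})$, uniformly over $\Lambda\in\mathcal K$.*

*Proof.* See the Appendix. ∎

Let $\hat t=\tilde t-\mathbb E[\tilde t|\mathcal Y]$ be the Pitman estimator. It is $O(N^{-1/2})$, and it has the smallest mean squared error among translation-equivariant estimators. We recall why it is efficient (cf. [16]).

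Integration by parts in the common translation gives $\mathbb E[\hat t^T\sum_n\xi(x_n)]=2m$. Therefore
$$\mathbb E|\sqrt N\hat t-\tau_N|^2=N\,\mathbb E|\hat t|^2-2m/J .$$
Let $k$ be a compactly supported $C^\infty$ radial field, with $\mathbb E\nabla k=\mathbb E[k\xi^T]=cI$ and $c\ne0$. Taylor's formula shows that
$$\tilde t+\frac1{cN}\sum_nk(x_n-\tilde t)=\frac1{cN}\sum_nk(x_n)+O(N^{-1}).$$
The left side is equivariant, so $\limsup N\,\mathbb E|\hat t|^2\le\mathbb E|k|^2/c^2$. Letting $k\to\xi$ in $L^2$ gives $\sqrt N\hat t-\tau_N=o(1)$.

Next, there are $\epsilon>0$, $b\ge0$ and a function $M$ such that $M$, $\nabla\chi$ and $\nabla^2\chi$ have finite third moments and
$$\big|\chi(x-t)-\chi(x)+t^T\nabla\chi(x)-\tfrac12t^T\nabla^2\chi(x)t\big|\le|t|^{2+\epsilon}(1+|t|)^bM(x).\tag{7}$$
For smooth $g$, this is Taylor's formula with $\epsilon=1$.

For $g_*$, the function $\chi$ is homogeneous of degree $\alpha=2m/(2m+1)\in[4/5,1)$. If $|t|\le|x|/2$, the left side of (7) is at most $C|t|^3|x|^{\alpha-3}$. Otherwise each of its terms is at most $C|t|^2|x|^{\alpha-2}$. Thus (7) holds with $\epsilon=1/10$ and $M=C|x|^{\alpha-2-\epsilon}$. The third moments are finite, since $g_*$ is bounded and $3(2+\epsilon-\alpha)<4\le2m$.

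Now sum (7) over the samples, with $t=\hat t$. By the Hölder and Marcinkiewicz–Zygmund inequalities, $\sum_n\chi(x_n-\hat t)-S$ is bounded in $L^{5/2}$. It converges in law to $\Gamma$, so its second moment tends to $L(g)$. Since $\sum_n\chi(x_n-\hat t)$ is $\mathcal Y$-measurable, $\limsup L_N\le L(g)$. ∎

### C. Proof of Theorem IV.2

Let $\lambda\in\mathbb R^{m^2}$ be linear coordinates of $\Lambda$. Draw $\lambda$ from $\pi$, and then draw the samples with $t=0$. Put $\mathcal X=\sigma(z_1,\dots,z_N)$.

#### 1) Reduction to posterior means

Let $\hat\varphi^0=\mathbb E[\varphi|\mathcal X]$ and $\hat\varphi=\mathbb E[\varphi|\mathcal Y]$. The estimator $\hat\varphi^0$ attains $R^0_N$, and $\hat\varphi$ is the best invariant estimator.

The Hunt–Stein averaging argument shows that $\hat\varphi$ attains $R_N$. Indeed, any $T$ may be assumed bounded, by clipping. Let $T_a$ be the average of $T(z_1+c,\dots,z_N+c)$ over $|c|\le a$. By convexity, its risk at $t=0$ is at most the maximal risk of $T$. As $a\to\infty$, the difference between $T_a$ and the invariant statistic $T_a(0,z_2-z_1,\dots,z_N-z_1)$ tends to zero boundedly. So the maximal risk of $T$ is at least the risk of $\hat\varphi$.

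Orthogonality of conditional expectations now gives
$$R_N-R_N^0=\mathbb E(\hat\varphi-\hat\varphi^0)^2,\qquad R^0_{N-1}-R^0_N=\mathbb E(\hat\varphi^0_N-\hat\varphi^0_{N-1})^2.\tag{8}$$

#### 2) Expansion of the posterior means

We treat two problems together.

- *Known location:* $\mathcal G=\mathcal X$, $\eta=\lambda$ and $\hat\eta=\hat\lambda^0=\mathbb E[\lambda|\mathcal X]$.
- *Unknown location:* $\mathcal G=\mathcal Y$, $\eta=(0,\lambda)$ and $\hat\eta=(\hat t,\hat\lambda)$, where $\hat t=\tilde t-\mathbb E[\tilde t|\mathcal Y]$ and $\hat\lambda=\mathbb E[\lambda|\mathcal Y]$.

Put $\Delta=\eta-\hat\eta$, and let $\mathcal L$ be the total log-likelihood. Let $F$ be the Fisher matrix of one sample, and $\mathcal T$ the expected third derivative of its log-likelihood, both given $\lambda$. By parity, $F$ is block diagonal, with blocks $F_t$ and $F_\lambda$. Square brackets denote contraction over two indices.

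**Lemma IV.2.** *In both problems, $\Delta=O(N^{-1/2})$ and*
$$N\,\mathbb E[\Delta\Delta^T|\mathcal G]=F^{-1}+o(1),\qquad \nabla\mathcal L(\hat\eta)=-\nabla\log\pi(\lambda)-\tfrac12\mathcal T[F^{-1}]+o(1),\tag{9}$$
*where $\nabla\log\pi$ has zero $t$-components.*

*Proof.* See the Appendix. The derivative bounds given there also justify the Taylor expansions below. ∎

#### 3) Comparison of the two problems

By (9), $\nabla_t\mathcal L(\hat\eta)$ is bounded in $L^2$. It also equals $\nabla_t\mathcal L(\eta)-NF_t\hat t+O(1)$. Thus
$$\sqrt N\hat t=\tau+o(1),\qquad \tau:=N^{-1/2}F_t^{-1}\nabla_t\mathcal L(\eta).$$
The sums $\nabla_t\nabla_\lambda\mathcal L(\eta)$ and $\nabla_t\nabla^2_\lambda\mathcal L(\eta)$ are odd in the data, and hence are $O(N^{1/2})$. It follows that $\nabla_t\nabla_\lambda\mathcal L(0,\hat\lambda)=\nabla_t\nabla_\lambda\mathcal L(\eta)+O(1)$. Expanding in $t$,
$$\nabla_\lambda\mathcal L(\hat t,\hat\lambda)-\nabla_\lambda\mathcal L(0,\hat\lambda)=Z_N+o(1),$$
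where
$$Z_N=N^{-1/2}\nabla_t\nabla_\lambda\mathcal L(\eta)\,\tau+\tfrac12\mathcal T_{\lambda tt}[\tau\tau^T].$$
Moreover,
$$\nabla_\lambda\mathcal L(0,\hat\lambda)-\nabla_\lambda\mathcal L(0,\hat\lambda^0)=-(F_\lambda+E_N)\,N(\hat\lambda-\hat\lambda^0),\qquad E_N=O(N^{-1/2}).$$
Subtracting the two instances of (9) gives
$$(F_\lambda+E_N)\,N(\hat\lambda-\hat\lambda^0)=Z_N+\tfrac12\mathcal T_{\lambda tt}[F_t^{-1}]+o(1).\tag{10}$$
The term $E_NN(\hat\lambda-\hat\lambda^0)$ is $O(1)$, so (10) shows that $N(\hat\lambda-\hat\lambda^0)$ is bounded in $L^2$. That term then tends to zero in probability. It is therefore $o(1)$ and can be dropped.

By (9), in both problems the posterior mean of $\varphi$ equals its value at the posterior mean of $\lambda$, plus $(2N)^{-1}\{\nabla^2\varphi(\lambda)[F_\lambda^{-1}]+o(1)\}$. Hence
$$N(\hat\varphi-\hat\varphi^0)=\nabla\varphi^TF_\lambda^{-1}\big(Z_N+\tfrac12\mathcal T_{\lambda tt}[F_t^{-1}]\big)+o(1).\tag{11}$$

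The matrix $W_\lambda=\Lambda^{1/2}\nabla\varphi\,\Lambda^{1/2}$ is traceless, because $\varphi$ is scale invariant. At $\Lambda=I$, the Fisher inner product of a traceless $W$ with any Hermitian $W'$ is $\mathcal I\operatorname{tr}(WW')$. After whitening the data by $\Lambda^{-1/2}$, the direction $F_\lambda^{-1}\nabla\varphi$ therefore becomes $W_\lambda/\mathcal I$.

In this direction, the constant in (11) vanishes, since $\operatorname{tr}B=0$. The remaining term is $\|W_\lambda\|\Gamma_N/\mathcal I$, with $\Gamma_N$ as in (5). Since $\Gamma_N=O(1)$, (6) and (8) give $N^2(R_N-R_N^0)\to L(g)V/\mathcal I^2$.

#### 4) The value of one sample

Subtract the known-location instances of (9) for $N$ and $N-1$. The argument following (10) gives
$$NF_\lambda(\hat\lambda_N^0-\hat\lambda_{N-1}^0)=\nabla_\lambda\log p(z_N;0,\Lambda)+o(1).$$
Passing to $\varphi$ as in (11), and using (8),
$$N^2(R_{N-1}^0-R_N^0)\to\mathbb E[\nabla\varphi^TF_\lambda^{-1}\nabla\varphi]=V/\mathcal I .$$
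The first relation in (9) gives the same limit for $NR_N^0$. ∎

### D. Proof of Theorem IV.3

For compound-Gaussian data with texture $\vartheta$, we have $\psi(Q)=\mathbb E[Q/\vartheta\,|\,Q]$, and $Q/\vartheta$ is Gamma$(m)$. Jensen's inequality gives the known bound $\mathcal I\le1$ [10]. A smooth generator is not a rescaling of $g_*$, so $\mathcal D(g)\ge L(g)>2m/(2m+1)$.

For sharpness, we mix two components at widely separated scales. The inner one will determine $L$, and the outer one will determine $\mathcal I$. Take $a,T>0$, $0<\epsilon<1$ and an integer $\beta\ge1$. With both components normalized, set
$$g=\epsilon g_a+(1-\epsilon)g_T,\qquad g_a\propto e^{-(a+s)^{m/(2m+1)}},\qquad g_T\propto e^{-(s/T)^\beta}.$$
This generator is smooth of type (a). For $\beta=1$, it is completely monotone, hence compound-Gaussian by Bernstein's theorem.

Let $u_a$ and $u_T$ be the weights of the components, and put $\varrho=\epsilon g_a/g$. Then
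$$u=\varrho u_a+(1-\varrho)u_T,\qquad u'=\varrho u_a'+(1-\varrho)u_T'-\varrho(1-\varrho)(u_a-u_T)^2 .$$
As $T\to\infty$, $\varrho\to1$ pointwise. We also have $\varrho^2g\le\epsilon g_a$ and $(1-\varrho)^2g\le g_T$. By scaling,
$$\int(su_T^2+s^3u_T'^2+s^3u_T^4)\,g_T\,s^{m-1}ds=O(1/T).$$
Using $(u_a-u_T)^2\le2u_a^2+2u_T^2$ and dominated convergence, we obtain
$$\sqrt{sg}\,u\to\sqrt{\epsilon sg_a}\,u_a,\qquad \sqrt{s^3g}\,u'\to\sqrt{\epsilon s^3g_a}\,u_a'\qquad\text{in }L^2(s^{m-1}ds).$$
The factor $\epsilon$ cancels in $\mu_1$ and $\mu_2$, so $L(g)\to L(g_a)$.

Next, $\psi(s)\ge(1-\varrho(s))su_T(s)$, and $\varrho(Ts)\to0$ for each $s>0$. Under $g_T$, the variable $(Q/T)^\beta$ is Gamma$(m/\beta)$. Fatou's lemma then gives
$$\liminf_{T\to\infty}\mathcal I\ge(1-\epsilon)\frac{m+\beta}{m+1},\qquad\text{so}\qquad \limsup_{T\to\infty}\mathcal D(g)\le\frac{(m+1)L(g_a)}{(1-\epsilon)(m+\beta)} .$$
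Finally, $L(g_a)\to L(g_*)$ as $a\to0$, by dominated convergence. Taking $\beta=1$ and $a,\epsilon\to0$ proves the first assertion. Letting $\beta\to\infty$ proves the second. ∎

## V. Examples

For Gaussian data, $\mu_1=\mu_2=0$. Hence $L=\mathcal I=\mathcal D=1$, in agreement with the loss of one Wishart degree of freedom.

Two further models are simulated in [1], with $m=3$.

- **Case 1: Student data.** Here $g\propto(d+s)^{-(m+d)}$. Under the law tilted by $Qu^2(Q)$, the variable $-Qu'/u=Q/(d+Q)$ is Beta$(m+1,d+1)$. With $n=m+d+2$,
$$L(g)=1-\frac1{n^2}-\frac{2(d+1)}{n(n+1)},\qquad \mathcal I=\frac{m+d}{m+d+1}.$$
For $m=3$ and $d=4$, the loss is $71/81\approx0.877$, against the universal bound $6/7\approx0.857$. The cost is $568/567$ samples.

- **Case 2: $K$-distributed data with shape $4$.** Convexity of Fisher information gives $A\le m\,\mathbb E[1/\vartheta]<\infty$. Theorem III.1 therefore applies and gives $\liminf L_N\ge6/7$. This generator is not smooth at the origin, so Theorem IV.2 does not cover it.

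## VI. Conclusion

Under the assumptions of Section II, an unknown location asymptotically removes at least $2m/(2m+1)$ units of shape information, and $g_*$ attains this bound. For smooth generators, the loss gives the exact second-order gap between the best risks with known and unknown location. The limits hold for fixed $m$ and $g$. We have not determined whether $L_N$ has a positive lower bound that is uniform in both $N$ and $g$.

## Appendix: Proofs of the lemmas

### A. Proof of Lemma IV.1

Let $\tilde t$ be the coordinatewise median in $\mathbb R^{2m}$, and take $t=0$. Uniformly over $\mathcal K$, each coordinate $X$ of a sample is symmetric and satisfies $\mathbb P(0<X\le a)\ge ca$ for $a\le1$. It also satisfies $\mathbb P(|X|>a)\le Ca^{-\epsilon}$ for some $\epsilon>0$. Hoeffding's inequality and a union bound give
$$\mathbb P(|\tilde t_j|>a)\le2\min\big\{e^{-c'N\min(a,1)^2},\ (4Ca^{-\epsilon})^{N/2}\big\}.$$
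Integrating this bound shows that $\tilde t=O(N^{-1/2})$.

Choose $a_1,\dots,a_{m^2}\in\mathbb C^m$ such that the $a_ja_j^H$ form a basis of the Hermitian matrices. The differences $y_n=z_{2n}-z_{2n-1}$ are i.i.d., and
$$\mathbb E\exp(-|a_j^Hy_n|^2)=\Theta(a_j^H\Lambda a_j).$$
Here $\Theta$ is the Laplace transform of a fixed positive variable, so its inverse is Lipschitz on the relevant compact range. Clip each empirical mean to that range, apply $\Theta^{-1}$, and solve the resulting linear system. This defines $\tilde\Lambda$, and Hoeffding's inequality gives the stated rate. ∎

### B. Proof of Lemma IV.2

Let $\mathcal K$ be the convex hull of the support of $\pi$. It contains the posterior means. By the chain rule, on $\mathcal K$ the derivatives of orders one to four of $\log p(z;t,\Lambda)$ in $(t,\lambda)$ are bounded by $C(1+|z|)^b(1+|t|)^b$, with $b=0$ in case (b). The factor $(1+|z|)^b$ has moments of all orders.

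The matrix $F$ is positive definite: a zero scale score would force $g\propto s^{-m}$, which is not a generator. By equivariance and compactness, $F^{-1}$ and $\mathcal T$ are bounded on $\mathcal K$.

Conditional expectation contracts every $L^j$ norm, so Lemma IV.1 gives $\Delta=O(N^{-1/2})$. Also $\mathbb E[\Delta|\mathcal G]=0$. The derivative bounds and the Marcinkiewicz–Zygmund inequality yield
$$N^{-1}\nabla^2\mathcal L(\hat\eta)=-F+O(N^{-1/2}),\qquad N^{-1}\nabla^3\mathcal L(\hat\eta)=\mathcal T+O(N^{-1/2}),\tag{12}$$
$$\nabla\mathcal L(\eta)=\nabla\mathcal L(\hat\eta)+\nabla^2\mathcal L(\hat\eta)\Delta+\tfrac12\nabla^3\mathcal L(\hat\eta)[\Delta\Delta^T]+O(N^{-1/2}).\tag{13}$$
All derivatives at $\hat\eta$ are $\mathcal G$-measurable. In the unknown-location problem, this is because they depend only on $\hat\lambda$ and the residuals $z_n-\hat t$.

Given $\mathcal G$, the density of $\Delta$ at a point $v$ is proportional to $\pi(\hat\eta_\lambda+v_\lambda)\exp\mathcal L(\hat\eta+v)$. Put $Y=\nabla\mathcal L(\eta)+\nabla\log\pi(\lambda)$. Integration by parts, as in the van Trees inequality, gives
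$$\mathbb E[Y|\mathcal G]=0,\qquad \mathbb E[Y\Delta^T|\mathcal G]=-I .$$

Write $C_N=\mathbb E[\Delta\Delta^T|\mathcal G]$. Multiply (13) by $\Delta^T$ and condition on $\mathcal G$. The fourth-moment assumption on the prior gives $\nabla\log\pi\,\Delta^T=o(1)$. Hence $\nabla^2\mathcal L(\hat\eta)C_N=-I+o(1)$, and (12) yields $NC_N=F^{-1}+o(1)$.

Conditioning (13) itself on $\mathcal G$ now gives
$$\nabla\mathcal L(\hat\eta)=-\mathbb E[\nabla\log\pi|\mathcal G]-\tfrac12\mathcal T[F^{-1}]+o(1).$$
Finally, approximate $\nabla\log\pi$ in $L^2(\pi)$ by a bounded continuous function, and evaluate that function at the consistent estimator $\hat\eta_\lambda$. This shows that $\mathbb E[\nabla\log\pi|\mathcal G]=\nabla\log\pi(\lambda)+o(1)$, which completes the proof of (9). ∎
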